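# A SHARP LIMIT ON FUNCTION-APPROXIMATION-BASED IMPORTANCE SAMPLING FOR HIGH-DIMENSIONAL BERMUDAN MAX-CALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An American option can be priced by importance sampling, with transition densities biased by an approximate value function. To keep sampling simple, Bolia, Glasserman and Juneja (2004) use non-negative combinations of Gaussian functions of the log price. We find the best variance reduction that such combinations can give for the Bermudan max-call on $d$ independent, identically distributed Black–Scholes assets. The exercise dates are fixed, the optimal policy is evaluated, and $d\to\infty$. If the number $K$ of basis functions per date satisfies $K/d\to\infty$ and $K\le\exp(d/\log^4d)$, then the best variance reduction factor converges to
$$\frac{\pi^2}{\pi^2-12\log 2}\approx 6.36 .$$
We also find the constant for contracts with date-dependent notionals that keep the probability of early exercise positive. In contrast, any fixed factor is reached with polynomially many signed terms, with $O(d)$ truncated non-negative terms, or with $\exp(d\log^2d)$ untruncated non-negative terms.

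## 1 INTRODUCTION

Simulation is used for American options mainly because it remains feasible when there are many underlying assets. A variance reduction method for these options should therefore be judged by how it behaves as the dimension grows.

Bolia, Glasserman and Juneja (2004) show that biasing each transition by the value function gives a zero-variance estimator. They replace the value function by a combination of exponential-quadratic functions of the log price. The weights are kept non-negative, so that each biased transition is a lognormal mixture. Their variance bound assumes a uniformly accurate approximation, and they name the choice of basis as the main obstacle. In their one-dimensional experiments most fitted weights are zero and extra basis functions make little difference, which leads them to try truncated functions.

Juneja and Kalra (2009) develop the method further and report variance reductions in multi-dimensional examples. Chen and Glasserman (2007) study how the related dual estimators behave as the horizon grows. Zhu and Lu (2026) and Golowich et al. (2026) analyze samplers guided by value functions of a given accuracy. We know of no earlier bound on the variance reduction that this class of approximations can deliver.

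In this paper we determine that limit for the max-call on independent identical assets, a standard test problem (Andersen and Broadie 2004). Let $\mathrm{VR}_d(K)$ be the best variance reduction factor with $K$ non-negatively weighted Gaussian basis functions per date. The weights, centers and covariance matrices are all free, and may differ between dates. For fixed exercise dates and the optimal policy, we prove that
$$\mathrm{VR}_d(K)\to\frac{\pi^2}{\pi^2-12\log2}\qquad\text{if }K/d\to\infty\text{ and }K\le e^{d/\log^4d}.$$
The limit does not depend on the volatility, interest rate, dividends, strike or dates. In the limit, a nearly linear number of basis functions does as well as a nearly exponential number, whatever fitting procedure is used. The range of $K$ is sharp up to logarithmic factors in the exponent.

For the usual contract, the probability of early exercise vanishes as $d$ grows. We therefore also allow date-dependent notionals under which it does not, and obtain the exact constant for these contracts too.

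The limit has a simple cause. A mixture of this size that stays close to the original measure can add assets with high prices, but cannot remove those already present. Once one asset is high, a second adds less to the maximum. Non-negative weights cannot express this negative interaction, and interactions carry the fraction $1-12\log2/\pi^2$ of the variance. We show that signed weights and truncation each remove the limit at polynomial size.

Loconte et al. (2024) prove that signed weights can be exponentially more economical than non-negative ones for exact representation by structured circuits. Zellinger et al. (2025) propose signed mixtures for importance sampling. Our bound concerns approximation, allows components with arbitrary correlations, and has an exact constant. Its proof borrows two ideas. One is that a distribution of small relative entropy has few exceptional coordinates, as used for non-negative rank by Chan et al. (2016). The other is Gaussian interpolation for smoothed maxima, as in Chatterjee (2005).

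Section 2 sets up the model and its high-dimensional limit. Section 3 proves the lower bound on the variance. Section 4 shows how to attain the bound and how to escape it.

## 2 MATHEMATICAL FRAMEWORK

Under the risk-neutral measure $P$, let $S^i_t=s_0\exp(r_0t+\sigma W^i_t)$ for $i\le d$, where the $W^i$ are independent Brownian motions and $s_0,\sigma>0$. The exercise dates are $0<t_1<\dots<t_N$. The discounted payoff at date $n$ is
$$g_n=c_n\Big(\max_i S^i_{t_n}-\kappa\Big)^+,$$
with strike $\kappa\ge0$ and deterministic $c_n>0$. Only the $c_n$ may depend on $d$. The *standard contract* has $c_n=e^{-rt_n}$.

We use the state $X_n=W_{t_n}/\sqrt{t_n}$, a standard normal vector in $\mathbb R^d$. Corresponding coordinates of $X_{n-1}$ and $X_n$ have correlation $\rho_n=\sqrt{t_{n-1}/t_n}<1$. Here $t_0=0$, and $X_0$ is an independent standard normal vector included only to unify notation. Write $(P_{n-1}h)(x)=E[h(X_n)\mid X_{n-1}=x]$. The values and continuation values satisfy
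$$J_N=g_N,\qquad Q_{n-1}=P_{n-1}J_n,\qquad J_n=\max(g_n,Q_n)\quad(1\le n<N).$$
The price is $J_0=Q_0$. The optimal time $\tau$ is the first $n\ge1$ with $g_n=J_n$. Put $I_n=1\{\tau\ge n\}$ and $V=g_\tau/J_0$.

### 2.1 Importance Sampling and Basis Functions

A *basis function* has the form
$$\phi(y)=\exp(-y^\top Ay+\alpha^\top y),$$
with $\alpha\in\mathbb R^d$ and $A$ positive semidefinite. Up to positive constants, this family is unchanged if $y$ is replaced by the vector of log prices. For $d=1$ it is the untruncated family of Bolia, Glasserman and Juneja (2004). A *truncated* basis function is a basis function times the indicator of a product of intervals.

Given positive functions $h=(h_1,\dots,h_N)$, the method multiplies the $n$th transition density by
$$q_n=\frac{h_n(X_n)}{(P_{n-1}h_n)(X_{n-1})}.$$
Let $D_n=\prod_{j\le n\wedge\tau}q_j$ and $D=D_N$. The estimator is $g_\tau/D$, sampled under the new measure. Its variance divided by $J_0^2$ is
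$$\mathrm{RV}(h)=E[V^2/D]-1=E[(V-D)^2/D].\tag{1}$$
The variance reduction factor is $\mathrm{Var}(V)/\mathrm{RV}(h)$. We define $\mathrm{VR}_d(K)$ as its supremum when each $h_n$ is a nonzero, non-negative combination of at most $K$ basis functions.

All limits are taken as $d\to\infty$. We write $o_*(1)$ for a random variable that tends to zero in $L^p(P)$ for every finite $p$, and $o_*(\epsilon)$ for $\epsilon\,o_*(1)$.

We use Gaussian hypercontractivity (Nelson 1973) in the following form. If $(X_i,Y_i)$ are independent bivariate normal pairs with correlations in $[0,\rho]$, then
$$E|F(X)H(Y)|\le\|F(X)\|_{1+\rho}\,\|H(Y)\|_{1+\rho}.\tag{2}$$

### 2.2 The Poisson Limit

Let $\varphi$ be the standard normal density. Define $b>0$ by $d\varphi(b)=b$, and put $\epsilon=1/b\sim(2\log d)^{-1/2}$. For $y\in\mathbb R^d$, set $z_i=b(y_i-b)$ and $G(y)=\max_iz_i$. If $y$ is standard normal, each $z_i$ has density
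$$d^{-1}\exp(-z-\epsilon^2z^2/2).\tag{3}$$
For $d\ge4$ and $v\ge0$ we then have
$$P(|G|>v)\le2e^{-v}.\tag{4}$$
The upper tail follows from a union bound. For $v\le2b^2$, the density (3) is at least $1/d$ on $[-v,0]$, which gives the lower tail. For $v>2b^2$, the event $G\le-v$ forces every $y_i\le-v/(2b)$, and so has probability at most $e^{-dv^2/(8b^2)}\le e^{-v}$.

For $\psi$ with $\int(|\psi|\wedge1)e^{-z}dz<\infty$, write $\langle\psi\rangle(y)=\sum_i\psi(z_i)$. A *regular statistic* is a fixed continuous function of $G$ and finitely many such sums that is bounded in every $L^p$ as $d\to\infty$. By (4), $G$ is regular. So is $\langle\psi\rangle$ for bounded $\psi$, since $E\exp\langle|\psi|\rangle\le\exp\int(e^{|\psi|}-1)e^{-z}dz$.

For a regular statistic $F$, let $\bar F$ be its value when $\{z_i\}$ is replaced by a Poisson process of intensity $e^{-z}dz$. Thus $\bar G$ has the Gumbel law. The next statement is a form of the classical asymptotic independence of normal extremes (see Leadbetter, Lindgren and Rootzén 1983).

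**Proposition 1** *Let $Y^1,\dots,Y^l$ be standard normal vectors whose rows $(Y_i^1,\dots,Y_i^l)$ are independent copies of a fixed normal vector with pairwise correlations in $[0,1)$. Regular statistics evaluated at $Y^1,\dots,Y^l$ converge jointly, in law and in moments, to their values at $l$ independent Poisson processes. Moreover, $(P_{n-1}F)(X_{n-1})=E\bar F+o_*(1)$ for regular $F$.*

**Proof** Put $\omega_j=\exp(\mathrm i\psi_j(b(Y^j_1-b)))-1$. Then
$$E\exp\Big(\mathrm i\sum_j\langle\psi_j\rangle(Y^j)\Big)=\Big(E\prod_j(1+\omega_j)\Big)^d.$$
By (3), $dE\omega_j\to\int(e^{\mathrm i\psi_j}-1)e^{-z}dz$. If $\rho$ is the largest correlation, (2) gives $E|\omega_j\omega_{j'}|=O(d^{-2/(1+\rho)})=o(1/d)$ for $j\ne j'$. Hence the sums converge jointly to independent Poisson limits. The maxima are included because $\{G\le u\}=\{\langle1_{(u,\infty)}\rangle<1/2\}$. The $L^p$ bounds give convergence of moments.

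The variance of $P_{n-1}F$ is the covariance of $F$ at two vectors with correlation $\rho_n^2$, so it tends to zero. Together with the $L^p$ bounds, this proves the last claim. □

### 2.3 Characterizing the Optimal Payoff

Put $\sigma_n=\sigma\sqrt{t_n}$ and $M_n=s_0\exp(r_0t_n+\sigma_nb)$, so that $\max_iS^i_{t_n}=M_n\exp(\epsilon\sigma_nG(X_n))$. We assume throughout that the limits
$$\ell_n=\lim\, b\log\frac{c_nM_n}{c_NM_N}\in[-\infty,\infty)\tag{5}$$
exist. The standard contract has $\ell_n=-\infty$ for $n<N$. The choice $c_n=1/M_n$ gives $\ell_n=0$ for all $n$.

Starting from $\bar Q_N=-\infty$, define
$$\bar Q_{n-1}=E\max(\ell_n+\sigma_n\bar G,\bar Q_n),\qquad u_n=\frac{\bar Q_n-\ell_n}{\sigma_n},$$
$$\Lambda_n=e^{-u_n},\qquad p_n=\exp\Big(-\sum_{j<n}\Lambda_j\Big).$$
Then $\Lambda_N=\infty$ and every $p_n$ is positive. Let $\Gamma_n=G\vee u_n-E[\bar G\vee u_n]$, with $\Gamma_n=0$ if $u_n=\infty$.

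**Proposition 2** *We have $I_n=\prod_{j<n}1\{G(X_j)\le u_j\}+o_*(1)$ and*
$$V=1+\epsilon\sum_nI_n\sigma_n\Gamma_n(X_n)+o_*(\epsilon).\tag{6}$$

**Proof** Scale the payoffs so that $c_NM_N=1$, and put $\hat g_n=(g_n-1)/\epsilon$. Note that $\kappa/M_n=o(\epsilon)$. If $\ell_n$ is finite, (4) gives $\hat g_n=\ell_n+\sigma_nG(X_n)+o_*(1)$. If $\ell_n=-\infty$, comparison with arbitrarily negative finite values gives $(\hat g_n-a)^+=o_*(1)$ for every real $a$.

Backward induction using Proposition 1 now yields
$$\frac{J_n-1}{\epsilon}=\max(\ell_n+\sigma_nG(X_n),\bar Q_n)+o_*(1),\qquad\frac{Q_{n-1}-1}{\epsilon}=\bar Q_{n-1}+o_*(1).$$
The claim about $I_n$ follows because $\bar G$ has a continuous law. Also $J_0\to1$ and $J_n-Q_{n-1}=\epsilon\sigma_n\Gamma_n(X_n)+o_*(\epsilon)$. Substituting into $g_\tau-J_0=\sum_nI_n(J_n-Q_{n-1})$ gives (6). □

Thus $P(\tau\ge n)\to p_n$. If all $\ell_n$ are finite, every date has a positive limiting exercise probability. For regular $F_n,F_n'$ with $E\bar F_n=E\bar F'_n=0$, the two propositions also give
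$$E\Big[\sum_nI_nF_n(X_n)\cdot\sum_nI_nF'_n(X_n)\Big]\to\sum_np_nE[\bar F_n\bar F'_n].\tag{7}$$

### 2.4 Decomposing the Variance

Let $\mathsf N_x$ count the Poisson points above $-\log x$. As a function of $x$, this is a unit-rate Poisson process. Define the Charlier polynomials by
$$e^{\theta x}(1-\theta)^{\mathsf N_x}=\sum_{j\ge0}\theta^j\,\mathsf C_j(x).\tag{8}$$
Here $\mathsf C_j(x)$ has degree $j$ in $\mathsf N_x$, and $\mathsf C_1(x)=x-\mathsf N_x$. The product of the left sides at $(\theta,x)$ and $(\theta',y)$ has mean $e^{\theta\theta'(x\wedge y)}$. Hence different degrees are orthogonal, and $E[\mathsf C_j(x)\mathsf C_j(y)]=(x\wedge y)^j/j!$.

Integrating over levels and using (8) with $\theta=1$,
$$\bar\Gamma_n=\int_0^{\Lambda_n}\big(e^{-x}-1\{\mathsf N_x=0\}\big)\frac{dx}x=-\int_0^{\Lambda_n}e^{-x}\sum_{j\ge1}\mathsf C_j(x)\frac{dx}x.\tag{9}$$
The integrand has $L^2$ norm at most $\min(\sqrt x,e^{-x/2})$, so the integral against $dx/x$ converges in $L^2$. Let $\bar\Gamma_n^{(k)}$ be the part of (9) with $j\le k$. The remainder $\bar\Gamma_n-\bar\Gamma_n^{(k)}$ is orthogonal to it and has variance $v_k(\Lambda_n)$, where
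$$v_k(\Lambda)=\int_0^\Lambda\!\!\int_0^\Lambda e^{-x-y}\sum_{j>k}\frac{(x\wedge y)^j}{j!}\,\frac{dx\,dy}{xy}.$$
Put
$$\Theta_k=\sum_np_n\sigma_n^2\,v_k(\Lambda_n).$$
These constants are positive and decrease to zero. By (6) and (7), $\mathrm{Var}(V)/\epsilon^2\to\Theta_0$.

For the standard contract, $\Theta_k=\sigma_N^2v_k(\infty)$. We have $v_0(\infty)=\mathrm{Var}(\bar G)=\pi^2/6$, and substituting $x=ty$ on $\{x<y\}$ gives
$$v_{j-1}(\infty)-v_j(\infty)=\frac2j\int_0^1\frac{t^{j-1}}{(1+t)^j}\,dt.$$
The first two differences are $2\log2$ and $\log2-1/2$, and each difference is at most half the preceding one. For this contract, therefore,
$$\frac{\Theta_0}{\Theta_1}=\frac{\pi^2}{\pi^2-12\log2},\qquad\frac{\Theta_0}{\Theta_2}>25,\qquad\frac{\Theta_0}{\Theta_k}\ge2^k.\tag{10}$$

## 3 LOWER BOUND ON THE VARIANCE

We construct bounded statistics that approximate the interaction part $\bar\Gamma_n-\bar\Gamma^{(1)}_n$ of the payoff. The zero-variance measure raises their means by order $\epsilon$. We show that a competitive mixture can raise them by at most order $\epsilon^{4/3}$.

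### 3.1 Test Functions

Fix $u\in\mathbb R$, $\beta>1$ and $\theta\in(0,1)$. Put
$$\chi(z)=\frac1{1+e^{-\beta(z-u)}},\qquad\lambda=\int\chi(z)e^{-z}dz,\qquad\Pi_t(y)=\prod_i(1-t\chi(z_i))\quad(0\le t\le1).$$
The associated *test function* is
$$R=\theta^{-1}e^{-\lambda}\big(e^{\theta\lambda}\Pi_\theta-1\big)-\big(\Pi_1-e^{-\lambda}\big).\tag{11}$$
It is regular and bounded uniformly in $d$. Since $E\bar\Pi_t=e^{-t\lambda}$, we have $E\bar R=0$.

Let $x=e^{-u}$. As $\beta\to\infty$, $\chi\to1_{(u,\infty)}$ in $L^1(e^{-z}dz)$. Hence $\lambda\to x$ and $\bar\Pi_t\to(1-t)^{\mathsf N_x}$ in $L^2$. If we then let $\theta\to0$, (8) shows that $\bar R\to-e^{-x}\sum_{j\ge2}\mathsf C_j(x)$ in $L^2$. By (9),
$$\bar\Gamma_n-\bar\Gamma_n^{(1)}\ \text{ lies in the closed convex cone in $L^2$ generated by the }\bar R.\tag{12}$$

We also need a smoothness estimate. For $t>0$, put $\omega=-\log(1-t\chi)$. Then
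$$0<\omega'=\frac{t\beta\chi(1-\chi)}{1-t\chi}\le t\beta\chi\le\beta\omega,\qquad\frac{\omega''}{\omega'}=\beta(1-2\chi)+\omega'\in[-\beta,\beta].$$
Now $\Pi_t=e^{-\langle\omega\rangle}$, and $(s+s^2)e^{-s}\le1$ for $s\ge0$. It follows that $\sum_i|\partial_i\Pi_t|\le\beta b$ and $\sum_{i,j}|\partial_i\partial_j\Pi_t|\le\beta^2b^2$ everywhere.

Let $Y\sim N(m,\Sigma)$ and $Y'\sim N(m',\Sigma')$. Differentiating the expectation along the line segment between their parameters gives
$$|E\Pi_t(Y)-E\Pi_t(Y')|\le\beta b\max_i|m_i-m_i'|+\tfrac12\beta^2b^2\max_{i,j}|\Sigma_{ij}-\Sigma'_{ij}|.\tag{13}$$

### 3.2 A Single Basis Function

Fix a date, and write $(X,Y)=(X_{n-1},X_n)$ and $\rho=\rho_n$. For a basis function $\phi$, let $\nu$ be the law of $(X,Y)$ reweighted by $\phi(Y)/E\phi(Y)$. Under $\nu$,
$$Y\sim N(m,I-B),\qquad I-B=(I+2A)^{-1},\qquad m=(I-B)\alpha,$$
so $0\preceq B\prec I$. The conditional law of $X$ given $Y$ is the same as under $P$.

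Put $\Delta=d/\log^4d$. Call $\phi$ *near* if $|m|^2+\|B\|_F^2\le32\Delta$, and *far* otherwise. Here $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 3** *For each test function $R$ there are $c,C>0$, depending only on $R$ and $\rho$, such that for large $d$ every near $\phi$ satisfies*
$$\nu\big(E_\nu[R(Y)\mid X]>C\epsilon^{4/3}\big)\le Cd^{-c}.$$
*For $\phi\equiv1$, the same bound holds with $|E[R(Y)\mid X]|$.*

**Proof** Let $\eta=\epsilon^{10/3}$, and define the exceptional coordinates by $\mathcal S=\{j:m_j^2+|Be_j|^2>\eta^2\}$. Since $\Delta/d=O(\epsilon^8)$, we have $|\mathcal S|/d=O(\epsilon^{4/3})$.

Under $\nu$ we can write $X=\rho m+(I-\rho^2B)^{1/2}\zeta$ with $\zeta$ standard normal. Given $\zeta$, the vector $Y$ is normal with mean $m+\rho(I-B')\zeta$ and covariance $(1-\rho^2)(I-B'')$, where
$$I-B'=(I-B)(I-\rho^2B)^{-1/2},\qquad I-B''=(I-B)(I-\rho^2B)^{-1}.$$
Both $B'$ and $B''$ commute with $B$ and lie between $0$ and $B$. Thus $|B'e_j|\le\eta$ and $|B''e_j|\le\eta$ for $j\notin\mathcal S$. With probability at least $1-2/d$, we also have $|(B'\zeta)_j|\le2\eta\sqrt{\log d}$ for all such $j$.

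Given $\zeta$, define a normal vector $Y'$ as follows. Its block $Y'_{\mathcal S}$ has the conditional law of $Y_{\mathcal S}$. Its other coordinates are independent of this block and of one another, with $Y'_j\sim N(\rho\zeta_j,1-\rho^2)$. On the event just described, the conditional means of $Y$ and $Y'$ differ entrywise by $O(\eta b)$, and the covariances by at most $\eta$. By (13), replacing $Y$ by $Y'$ changes the conditional mean of $\Pi_t$ by $O(\eta b^2)=O(\epsilon^{4/3})$.

For $j\notin\mathcal S$, let $a_j=E[\chi(b(Y_j'-b))\mid\zeta]$. These variables are independent and identically distributed. By (3), and by (2) with correlation $\rho^2$,
$$d\,Ea_j=\lambda+O(\epsilon^2),\qquad d\,Ea_j^2\le d(\lambda/d)^{2/(1+\rho^2)}=O(d^{-3c}),$$
where $3c=(1-\rho^2)/(1+\rho^2)$. By the Chebyshev and Markov inequalities, outside an event of probability $O(d^{-c})$,
$$\sum_{j\notin\mathcal S}a_j=\lambda+O(\epsilon^{4/3}),\qquad\sum_{j\notin\mathcal S}a_j^2\le d^{-c}.$$
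When these hold, $\prod_{j\notin\mathcal S}(1-ta_j)=e^{-t\lambda}+O(\epsilon^{4/3})$.

Let $\Pi_t^{\mathcal S}$ be the part of the product $\Pi_t$ indexed by $\mathcal S$. Outside an event of probability $O(d^{-c})$, (11) now gives
$$E_\nu[R\mid X]=e^{-\lambda}E_\nu\Big[\frac{\Pi^{\mathcal S}_\theta-1}{\theta}-(\Pi_1^{\mathcal S}-1)\,\Big|\,X\Big]+O(\epsilon^{4/3}).$$
The map $t\mapsto\Pi_t^{\mathcal S}$ is a product of non-negative decreasing affine functions on $[0,1]$. It is therefore convex, and it equals one at zero. So the expression in brackets is non-positive. For $\phi\equiv1$ the set $\mathcal S$ is empty and the expression is zero. □

The exceptional coordinates may have any normal law. They can only add high values to an essentially unchanged background, and this cannot raise the mean of $R$.

### 3.3 A Single Transition

The mixture probabilities depend on the current state. A component might therefore be selected mainly at the rare states where Proposition 3 fails for it. The first part of the next proof uses hypercontractivity to exclude this.

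**Proposition 4** *Let $h=\sum_{k\le K}s_k\phi_k$ with $s_k>0$ and $K\le e^\Delta$, and let $q=h(Y)/E[h(Y)\mid X]$. Suppose that $w=w(X)\in[0,1]$ satisfies $E[w(\sqrt q-1)^2]\le C_0\epsilon^2$. Then, for each test function $R$ and large $d$,*
$$E[w(q-1)R(Y)]\le C\epsilon^{4/3},$$
*where $C$ depends only on $C_0$, $R$ and $\rho$.*

**Proof** We may assume $Ew>0$. Put $U(X)=w(X)/E[h(Y)\mid X]$, and define a measure on triples $(k,x,y)$ by
$$\mu(k,dx,dy)=U(x)s_k\phi_k(y)\,P(dx,dy).$$
Its total mass is $Ew\le1$, and its $(X,Y)$ marginal is $wq\,dP$. Since $q\le4(\sqrt q-1)^2$ for $q\ge4$,
$$\mu(q>4)\le4C_0\epsilon^2.\tag{14}$$
Let $\nu_k$ be the law associated with $\phi_k$. We first show that, for any events $\mathcal E_k\subset\mathbb R^{2d}$ and fixed $c>0$,
$$\max_k\nu_k(\mathcal E_k)=O(d^{-c})\quad\Longrightarrow\quad\mu\big((X,Y)\in\mathcal E_k\big)=O(\epsilon^2).\tag{15}$$

Write $\mu(k,\cdot)=\mu_kf_k(X)\nu_k$, where $f_k=U/E_{\nu_k}U$ and $\sum_k\mu_k\le1$. Let $\tilde f_k(Y)=E_{\nu_k}[f_k\mid Y]$. The law of $X$ given $Y$ is the same under $\nu_k$ and $P$, so
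$$\frac{f_k}{\tilde f_k}=\frac{U}{E[U\mid Y]}=\frac{wq}{E[wq\mid Y]}.$$
The last denominator is the density of the $Y$ marginal of $\mu$ with respect to $P$. The set where it is below $\epsilon^2$ therefore has $\mu$-measure at most $\epsilon^2$. With (14), this gives $f_k\le4\epsilon^{-2}\tilde f_k$ outside a set of $\mu$-measure $O(\epsilon^2)$.

In an eigenbasis of the matrix $B$ of $\phi_k$, the pairs $(X_i,Y_i)$ are independent under $\nu_k$. An eigenvalue $t$ gives correlation $\rho\sqrt{(1-t)/(1-\rho^2t)}\le\rho$. Put $a=1/(1+\rho)>1/2$. Since $f_k$ and $\tilde f_k$ have $\nu_k$-mean one, (2) gives $E_{\nu_k}[f_k^a\tilde f_k^a]\le1$.

On the set $\{L<f_k\le4\epsilon^{-2}\tilde f_k\}$ we have $f_k\le L^{1-2a}f_k^a(4\epsilon^{-2}\tilde f_k)^a$. This set thus has $\mu$-measure at most $4\epsilon^{-2}L^{1-2a}$. Consequently,
$$\mu\big((X,Y)\in\mathcal E_k\big)\le O(\epsilon^2)+4\epsilon^{-2}L^{1-2a}+L\max_k\nu_k(\mathcal E_k).$$
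Taking $L=d^{c/2}$ proves (15).

Next we discard the far components. The Hellinger affinity of $N(0,1)$ and $N(m_1,1-t)$, the integral of the geometric mean of their densities, is
$$\Big(1-\frac{t^2}{(2-t)^2}\Big)^{1/4}\exp\Big(-\frac{m_1^2}{4(2-t)}\Big)\le\exp\Big(-\frac{m_1^2+t^2}{16}\Big).$$
Affinities multiply over independent coordinates. So, for far $\phi_k$, the laws of $Y$ under $P$ and $\nu_k$ have affinity at most $e^{-2\Delta}$. If $\mathcal A_k=\{y:\phi_k(y)>E\phi_k(Y)\}$, then both $P(Y\in\mathcal A_k)$ and $\nu_k(Y\notin\mathcal A_k)$ are at most $e^{-2\Delta}$. By (14) and (15),
$$\mu(k\text{ far})\le\mu(k\text{ far},\,Y\notin\mathcal A_k)+\mu(q>4)+4Ke^{-2\Delta}=O(\epsilon^2).$$

Finally, $f_k$ depends only on $X$, so $E[wqR]=\int E_{\nu_k}[R\mid X]\,d\mu$. The integrand is bounded. By Proposition 3, (15) and the last display, it is at most $C\epsilon^{4/3}$ outside a set of $\mu$-measure $O(\epsilon^2)$. Hence $E[wqR]\le O(\epsilon^{4/3})$. The case $\phi\equiv1$ of Proposition 3 gives $|E[wR]|=O(\epsilon^{4/3})$. □

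### 3.4 The Full Estimator

**Theorem 1** *Under (5), with the exercise dates fixed and $K\le\exp(d/\log^4d)$,*
$$\limsup_{d\to\infty}\mathrm{VR}_d(K)\le\Theta_0/\Theta_1.$$

**Proof** Since $\mathrm{Var}(V)/\epsilon^2\to\Theta_0$, it suffices to show that $\liminf\mathrm{RV}(h)/\epsilon^2\ge\Theta_1$ for every sequence of admissible $h$. We may work along a subsequence on which $\mathrm{RV}(h)=O(\epsilon^2)$.

We have $(\sqrt V-\sqrt D)^2\le(V-D)^2/D$ and $|\sqrt V-1|\le|V-1|$. So (1) and (6) give $\|\sqrt D-1\|_2=O(\epsilon)$. Since $(D_n)$ is a $P$-martingale, Jensen's inequality gives the same bound for every $D_n$. Hence
$$E[I_nD_{n-1}(\sqrt{q_n}-1)^2]=\big\|\sqrt{D_n}-\sqrt{D_{n-1}}\big\|_2^2=O(\epsilon^2).\tag{16}$$
We also obtain $E(D_{n-1}-4)^+=O(\epsilon^2)$ and $E|D-1|=O(\epsilon)$.

Let each $R_n$ be a fixed finite non-negative combination of test functions, and set
$$T=\sum_nI_n\big(R_n(X_n)-(P_{n-1}R_n)(X_{n-1})\big).$$
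Then $T$ is bounded, $ET=0$, and
$$E[DT]=\sum_nE[I_nD_{n-1}(q_n-1)R_n(X_n)].$$
The conditional mean of $(q_n-1)R_n(X_n)$ given the past is bounded. Replacing $D_{n-1}$ by $D_{n-1}\wedge4$ therefore changes each term by $O(\epsilon^2)$. By the Markov property and (16), Proposition 4 applies with $w=\frac14E[I_n(D_{n-1}\wedge4)\mid X_{n-1}]$. It gives $E[DT]\le O(\epsilon^{4/3})$.

Completing the square in (1),
$$\mathrm{RV}(h)\ge2\epsilon E[(V-1)T]-2\epsilon E[DT]-\epsilon^2E[DT^2].$$
Here $E[DT^2]=ET^2+o(1)$, and $T=\sum_nI_nR_n(X_n)+o_*(1)$ by Proposition 1. From (6) and (7),
$$\liminf\frac{\mathrm{RV}(h)}{\epsilon^2}\ge\sum_np_n\big(2\sigma_nE[\bar\Gamma_n\bar R_n]-E\bar R_n^2\big).$$
By (12), we can let $\bar R_n$ approach $\sigma_n(\bar\Gamma_n-\bar\Gamma_n^{(1)})$ in $L^2$. The right side then tends to $\Theta_1$. □

The theorem restricts neither the size of the weights nor the conditioning of the covariance matrices. It applies to any basis and weights that a preliminary learning phase might produce.

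## 4 ATTAINING AND EXCEEDING THE BOUND

All our constructions are small perturbations of a constant function. Their variance is given by the following result.

**Proposition 5** *Suppose that $h_n=1+\epsilon H_n\ge1/2$, where $H_n=F_n+o_*(1)$ and $F_n$ is regular. Then*
$$\mathrm{RV}(h)/\epsilon^2\to\sum_np_n\mathrm{Var}(\sigma_n\bar\Gamma_n-\bar F_n).$$

**Proof** Both $h_n$ and $P_{n-1}h_n$ are at least $1/2$ and equal $1+o_*(1)$. Hence $1/D=1+o_*(1)$. By Proposition 1,
$$q_n-1=\epsilon\,\frac{H_n-P_{n-1}H_n}{P_{n-1}h_n}=\epsilon(F_n-E\bar F_n)+o_*(\epsilon).$$
Multiplying gives $D=1+\epsilon\sum_nI_n(F_n(X_n)-E\bar F_n)+o_*(\epsilon)$. Now apply (1), (6) and (7). □

We also need to approximate indicators by Gaussians. For a half-line $\mathcal I$ and $0<\delta<1$, put $\mathcal I_\delta=\mathcal I\cap[-1/\delta,1/\delta]$ and
$$\psi_{\mathcal I,\delta}(z)=\frac\delta{1+\delta}\sum_{a\in\delta^2\mathbb Z\cap\mathcal I_\delta}\varphi\Big(\frac{z-a}\delta\Big).$$
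There are at most $3\delta^{-3}$ terms. Let $\xi$ be standard normal. Then $(1+\delta)\psi_{\mathcal I,\delta}(z)$ is a Riemann sum for $P(z+\delta\xi\in\mathcal I_\delta)$. Its error is at most the mesh times the total variation of the integrand, and this product is at most $\delta$. Therefore, uniformly in $\mathcal I$,
$$0\le\psi_{\mathcal I,\delta}\le1,\qquad E|\psi_{\mathcal I,\delta}(\xi)-1_{\mathcal I}(\xi)|=O(\delta).\tag{17}$$

For fixed $\mathcal I=(u,\infty)$ and $z<u-1$, we also have $\psi_{\mathcal I,\delta}(z)\le Ce^{-(u-z)^2/4}$. Dominated convergence gives $\int|\psi_{\mathcal I,\delta}-1_{\mathcal I}|e^{-z}dz\to0$ as $\delta\to0$. All cumulants of the corresponding Poisson sum then tend to zero, so
$$\overline{\langle\psi_{\mathcal I,\delta}\rangle}\to\mathsf N_{e^{-u}}\quad\text{in every }L^p.\tag{18}$$
For fixed $u$ and $\delta$, call $\langle\psi_{(u,\infty),\delta}\rangle$ a *smoothed count*. It is a non-negative combination of $O(d)$ basis functions, each depending on one asset.

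### 4.1 A Matching Construction

**Theorem 2** *Under (5), with the exercise dates fixed, suppose that $K/d\to\infty$ and $K\le\exp(d/\log^4d)$. Then $\mathrm{VR}_d(K)\to\Theta_0/\Theta_1$. For the standard contract this limit is $\pi^2/(\pi^2-12\log2)$.*

**Proof** By (9), $\bar\Gamma_n^{(1)}=\int_0^{\Lambda_n}e^{-x}(\mathsf N_x-x)\,dx/x$, and the counts have positive coefficients. By (18), there is a finite non-negative combination $F_n$ of smoothed counts for which $\mathrm{Var}(\sigma_n\bar\Gamma_n^{(1)}-\bar F_n)$ is as small as we wish.

The function $h_n=1+\epsilon F_n$ has $O(d)$ terms, so it is admissible for large $d$. By Proposition 5, the limit of $\mathrm{RV}(h)/\epsilon^2$ can be made arbitrarily close to $\Theta_1$. Theorem 1 and (10) complete the proof. □

The asymptotically best sampler is thus simple. At each date it either makes an ordinary transition, or chooses one asset and changes only that asset's transition.

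### 4.2 Signed Weights, Truncation and Larger Mixtures

**Theorem 3** *Assume (5), with the exercise dates fixed, and fix $M<\infty$. For all large $d$, a variance reduction factor of at least $M$ is achieved by positive functions $h_n$ of each of the following kinds:*

*(a) signed combinations of $O(d^{k+1})$ basis functions, for any fixed $k\ge1$ with $\Theta_0/\Theta_k>M$;*

*(b) non-negative combinations of $O(d)$ truncated basis functions;*

*(c) non-negative combinations of at most $\exp(d\log^2d)$ basis functions.*

*The implied constants may depend on $M$, $k$ and the contract.*

**Proof** (a) By (9) and (18), $\sigma_n\bar\Gamma_n^{(k)}$ can be approximated in $L^2$ by $\bar F_n$, where $F_n$ is a polynomial of degree at most $k$ in finitely many smoothed counts. Let $U$ be one plus the sum of these counts, so that $|F_n|\le CU^k$. Put
$$H_n=F_n+\epsilon^{1/(2k)}U^{k+1}.$$
This can be negative only where $U\le C\epsilon^{-1/(2k)}$, and there $\epsilon|F_n|=O(\epsilon^{1/2})$. Thus $1+\epsilon H_n\ge1/2$ for large $d$. Products of basis functions are basis functions, so there are $O(d^{k+1})$ terms. By Proposition 5, the limit of $\mathrm{RV}(h)/\epsilon^2$ can be made arbitrarily close to $\Theta_k$.

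(b) By (9), there is a finite non-negative combination $F_n$ of indicators $1\{G>u\}$ for which $\mathrm{Var}(\sigma_n\bar\Gamma_n-\bar F_n)$ is arbitrarily small. Each indicator equals $1\wedge\langle1_{(u,\infty)}\rangle$, so it is regular. Moreover,
$$1\{G>u\}=\sum_{i\le d}1\{y_i>b+\epsilon u\}\prod_{j<i}1\{y_j\le b+\epsilon u\},\tag{19}$$
which is a sum of $d$ truncated basis functions. Apply Proposition 5 with $H_n=F_n$.

(c) In the construction for (b), replace each factor $1_{\mathcal I}(y_j)$ in (19) by $\psi_{\mathcal I,\delta}(y_j)$, with $\delta=\exp(-\log^{3/2}d)$. Call the result $H_n$. By (17), $|H_n-F_n|$ is bounded by $O(d)$ and has mean $O(d^2\delta)$, so it is $o_*(1)$. Expanding the products gives $O(d(3\delta^{-3})^d)$ non-negative terms, which is at most $\exp(d\log^2d)$ for large $d$. Proposition 5 applies again. □

For the standard contract, (10) shows that $O(d^3)$ signed terms already give a factor of 25 for large $d$. With non-negative weights and no truncation, even a factor of 6.4 requires more than $\exp(d/\log^4d)$ terms.

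## 5 CONCLUDING REMARKS

For the high-dimensional max-call, non-negative combinations of up to $\exp(d/\log^4d)$ Gaussian basis functions can remove the additive part of the variance, and asymptotically nothing more. The restriction that makes the biased transitions easy to sample thus also limits their benefit. The truncated functions tried by Bolia, Glasserman and Juneja (2004) escape the limit when truncation is applied to many assets at once, because a single term can then keep all of those assets below a level.

Our results are asymptotic in $d$. We give no rate of convergence, and we do not claim that 6.36 bounds the factor for any particular small $d$. The proofs use independent assets and a fixed set of dates. The corresponding limits for correlated assets, and for a number of dates that grows with $d$, are not settled here.

## REFERENCES

ANDERSEN, L. AND M. BROADIE. 2004. Primal-Dual Simulation Algorithm for Pricing Multidimensional American Options. *Management Science* **50**, 1222-1234.

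BOLIA, N., P. GLASSERMAN AND S. JUNEJA. 2004. Function-Approximation-Based Importance Sampling for Pricing American Options. *Proceedings of the 2004 Winter Simulation Conference*.

CHAN, S. O., J. R. LEE, P. RAGHAVENDRA AND D. STEURER. 2016. Approximate Constraint Satisfaction Requires Large LP Relaxations. *Journal of the ACM* **63**(4).

CHATTERJEE, S. 2005. An Error Bound in the Sudakov-Fernique Inequality. arXiv:math/0510424.

CHEN, N. AND P. GLASSERMAN. 2007. Additive and Multiplicative Duals for American Option Pricing. *Finance and Stochastics* **11**, 153-179.

GOLOWICH, N., F. CHEN, D. ROHATGI, R. SINGHAL, C. DOMINGO-ENRICH, D. J. FOSTER AND A. KRISHNAMURTHY. 2026. Reject, Resample, Repeat: Understanding Parallel Reasoning in Language Model Inference. arXiv:2603.07887.

JUNEJA, S. AND H. KALRA. 2009. Variance Reduction Techniques for Pricing American Options Using Function Approximations. *Journal of Computational Finance* **12**(3).

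LEADBETTER, M. R., G. LINDGREN AND H. ROOTZÉN. 1983. *Extremes and Related Properties of Random Sequences and Processes*. Springer-Verlag, New York.

LOCONTE, L., A. M. SLADEK, S. MENGEL, M. TRAPP, A. SOLIN, N. GILLIS AND A. VERGARI. 2024. Subtractive Mixture Models via Squaring: Representation and Learning. *International Conference on Learning Representations*. arXiv:2310.00724.

NELSON, E. 1973. The Free Markoff Field. *Journal of Functional Analysis* **12**, 211-227.

ZELLINGER, L., N. BRANCHINI, V. ELVIRA AND A. VERGARI. 2025. Scalable Expectation Estimation with Subtractive Mixture Models. arXiv:2503.21346.

ZHU, Y. AND Y. LU. 2026. On the Power of (Approximate) Reward Models for Inference-Time Scaling. arXiv:2602.01381.
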